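# On the Number of Futures Needed by a Task-Blind Inverse Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A world-action model generates a future and converts it into an action with an inverse model. Yu (2026) showed that, at the population optimum, one generated future per decision reproduces the demonstrator. In that result the inverse model reads the task instruction. Many modular systems give the instruction only to the future predictor. We determine the cost of this restriction.

We let the future predictor be exact. The inverse model knows the true dynamics, has unlimited computation, and inspects $k$ independent futures. For chunks of $L$ actions in any finite memoryless environment, we prove a sharp threshold at $k=e^{L\Gamma}$, where

$$
\Gamma=\sup_\rho\ \min\Big\{I(\rho),\ \sum_a\rho(a)\log\frac1{\alpha_a}\Big\}.
$$

Here $I(\rho)$ is Yu's action-unconditioned prediction gap, and $\alpha_a$ is the probability that action $a$ produces an outcome that no other action can produce. Above the threshold, one inverse model reproduces the outcome distribution of every demonstrator. Below it, there are task families on which behavior cloning succeeds with probability tending to one and every task-blind inverse model succeeds with probability tending to zero.

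When some $\alpha_a$ vanishes, the minimax imitation error is essentially the best success probability of a channel code with $k$ messages. This also gives the second-order term of the threshold. Finally, if futures are regenerated at each of $T$ steps with $K$ actions, the minimax error is $\Theta(\min\{1,\sqrt{KT/k}\})$.

## 1. Introduction

A common design for generalist robot policies separates deciding what should happen from deciding how to make it happen. A video model reads an instruction $G$ and generates a future $Y$. An inverse model, shared by all tasks, converts $Y$ into an action or action chunk $A$ [2, 3]. New tasks then require changes only to the video model.

Yu [1, Theorem 4.6] proves that an ideally trained world-action policy $\pi^*_{\mathrm{WA}}$ equals the ideal behavior-cloning policy $\pi^*_{\mathrm A}$, and that both equal the demonstrator. The inverse model in that theorem conditions on the whole history, which includes $G$. Suppressing the physical history, the two designs are

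$$
\begin{array}{lll}
\text{task-aware:} & G\to Y, & (G,Y)\to A,\\
\text{task-blind:} & G\to (Y_1,\dots,Y_k), & (Y_1,\dots,Y_k)\to A.
\end{array}
$$

Does the equivalence extend to the second design, if necessary with several futures per decision?

The obstacle is noise. A generated future already contains one draw of the environment's randomness, and executing it adds a second. As Yu observes, the exact inverse model is a posterior whose prior is the demonstrator's policy. This prior is what removes the first draw. A task-blind model must get the relevant part of the prior from the futures themselves.

One might expect this to be much easier than learning the demonstrator. The model needs only one action, and it may search all $k$ futures for a few that are easy to decode. We show that the only saving in the exponent comes from waiting for a future that identifies the entire action chunk with certainty.

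**Main results.**

1. **The exact exponent.** For every finite one-step kernel, the number of futures needed for chunks of length $L$ is $e^{L\Gamma+o(L)}$, with $\Gamma$ as in the abstract. Either one future suffices for exact imitation at every length, or exponentially many are needed for any nontrivial worst-case guarantee.

2. **Imitation error as decoding success.** Suppose a chunk has a few noisy coordinates in which some action can never be recognized with certainty. The rest of its dynamics may be arbitrary. Then the minimax error with $k$ futures is essentially the best probability of correctly transmitting one of $k$ messages through the environment.

3. **An operational meaning for the prediction gap.** Yu's Theorem 5.1 measures how far an action-unconditioned predictor is from an action-specific one. Under noise of full support, the largest value of that gap for a chunk is the logarithm of the required number of futures, up to $O(\sqrt L)$. We also determine the coefficient of $\sqrt L$.

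4. **The rate under stepwise regeneration.** If fresh one-step futures are generated after every real observation, $\Theta(KT/\varepsilon^2)$ futures per step are necessary and sufficient for small error $\varepsilon$.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats action chunks, and Section 5 treats stepwise regeneration. Section 6 concludes and lists limitations. The appendices contain the proofs and three further remarks.

## 2. Related Work

The problem concerns imitation from observations, while most of the tools come from information theory and distribution testing.

### 2.1 Future prediction and inverse dynamics

The consistency of an exact future predictor combined with the demonstrator's own inverse model is shown by Morin et al. [4] and by Yu [1]. It is well known that inverse models depend on the policy when the dynamics are stochastic [5, 6]. Yang et al. [5] express the gap between imitation with and without action labels as a disagreement between inverse models. Kidambi et al. [7] separate those two settings by the number of interactions needed in an unknown environment.

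Here the environment is known, and the lower bounds cover every decoding rule. To our knowledge, the number of generated futures that such a rule needs has not been determined before.

### 2.2 Channel coding and resolvability

Han and Verdú [8] showed that channel capacity governs the approximation of output distributions. Our upper bounds use the truncated form of their argument, introduced by Steinberg [9], together with Watanabe's minimax choice of a reference distribution [10]. We combine this with the information bound for Bayesian prediction used by Yang and Barron [11].

These results describe the complexity of a whole output distribution. They do not give a lower bound for generating one input. A noiseless channel, for example, has maximal capacity and needs only one future.

### 2.3 Sampling and learning

Turning noisy bits into one denoised bit is a Bernoulli factory problem [12, 13]. Raskhodnikova et al. [14] show that under privacy constraints, generating one sample can be as hard as learning. In our setting the constraint is that the sample must pass through the environment.

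Our lower bound masks light elements with heavy ones and uses Poisson sample sizes. Both devices are familiar from closeness testing [15]. The term *anchor* comes from topic modeling [16].

## 3. Framework and Scope

All alphabets are finite, and logarithms are natural. For a measure $p$ and a function $f$, write $pf=\sum_y p(y)f(y)$.

### 3.1 Tasks and task-blind decoders

Fix the physical history. Let $\mathsf T_a$ be the outcome distribution on $\mathcal Y$ under action $a\in\mathcal A$, and put $\pi\mathsf T=\sum_a\pi(a)\mathsf T_a$. A *task* $g$ consists of a demonstrator distribution $\pi_g$ on $\mathcal A$ and a utility $U_g:\mathcal Y\to[0,1]$. The *value* of a controller is its expected utility. The exact future predictor for task $g$ is $\pi_g\mathsf T$.

**Definition 3.1 (Task-blind decoder).** A *$k$-future decoder* is a stochastic kernel $D$ from $\mathcal Y^k$ to $\mathcal A$. When the demonstrator is $\pi$, the decoder executes

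$$
\pi_D(a)=\mathbb E\,D(a\mid Y_1,\dots,Y_k),\qquad Y_1,\dots,Y_k\ \text{i.i.d. from }\pi\mathsf T .
$$

**Definition 3.2 (Minimax imitation error).** Set

$$
\operatorname{Err}(\mathsf T,k)=\min_D\max_\pi\operatorname{TV}(\pi\mathsf T,\pi_D\mathsf T),
\qquad
k^*(\mathsf T,\varepsilon)=\min\{k\ge1:\operatorname{Err}(\mathsf T,k)\le\varepsilon\}.
$$

We compare outcomes because futures need not identify actions. Yu's control distance also compares actions, so our lower bounds apply to it. The average over generated futures is taken *inside* the total variation distance. The decoder is therefore not asked to estimate $\pi$.

### 3.2 Action chunks and anchors

For a one-step kernel $W$ with $m$ actions, a chunk $x=(x_1,\dots,x_L)$ has outcome distribution

$$
W^L_x(y)=\prod_{t=1}^L W_{x_t}(y_t).
$$

For example, $x_t$ may be a commanded displacement and $y_t$ the realized one.

Deleting an action whose row is a mixture of the other rows changes neither the possible future distributions nor the outcome distributions that a decoder can induce. We therefore assume throughout that the rows of $W$ are distinct extreme points of their convex hull, and that $m\ge2$.

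**Definition 3.3 (Anchors).** An outcome is an *anchor* of $a$ if it has positive probability under $a$ and under no other action. Let $\alpha_a$ be the $W_a$-probability of the anchors of $a$. The kernel is *anchored* if every $\alpha_a$ is positive, and *unanchored* otherwise.

Every kernel with strictly positive entries is unanchored. For a distribution $\rho$ on actions, define

$$
I(\rho)=\sum_a\rho(a)D_{\mathrm{KL}}(W_a\Vert\rho W),
\qquad
E(\rho)=\sum_a\rho(a)\log\frac1{\alpha_a}.
$$

The first quantity is the prediction gap of [1, Theorem 5.1]. Its maximum $C$ is the capacity of $W$. Finally, set

$$
\Gamma=\sup_{\rho\ \text{of full support}}\min\{I(\rho),E(\rho)\}.
$$

### 3.3 Scope of the comparison

The dynamics are the same for all tasks, and there is no hidden confounding. The decoder may depend on the true kernel. In the lower bounds it may also depend on the distribution of tasks. Its only information about the current task is the sampled futures.

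The reference policies $\pi^*_{\mathrm A}$ and $\pi^*_{\mathrm{WA}}$ read the instruction. By [1, Theorem 4.6], both have exactly the demonstrator's value.

## 4. The Threshold for Action Chunks

We first determine the exponent for every kernel. We then give a finer description for unanchored kernels.

### 4.1 The exponent

**Theorem 4.1 (Sharp threshold).** Fix $W$.

1. If $0\le R<\Gamma$, there are distributions over finitely many tasks for $W^L$, with $\{0,1\}$-valued utilities, with the following property. As $L\to\infty$, the demonstrator's average value tends to $1$, while the largest average value of a decoder with at most $e^{LR}$ futures tends to $0$.
2. If $R>\Gamma$, then $\operatorname{Err}(W^L,\lceil e^{LR}\rceil)\to0$.

In particular, $L^{-1}\log k^*(W^L,\varepsilon)\to\Gamma$ for every $\varepsilon\in(0,1)$.

The proof is in Appendix A.4. The two terms in $\Gamma$ correspond to two ways of handling chunks with action frequencies $\rho$. The decoder can learn their outcome distribution from about $e^{LI(\rho)}$ futures. It can also wait about $e^{LE(\rho)}$ draws for a future made entirely of anchors.

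We have $\Gamma=0$ exactly when the rows of $W$ have disjoint supports. In that case one future gives zero error. If $W$ is unanchored, then $\Gamma=C$.

| Behavior of a binary command | Base-2 exponent per step |
|---|---|
| Always executed | $0$ |
| Visibly stalls with probability $0.01$ | $0.0145$ |
| Replaced by the other command with probability $0.01$ | $0.919$ |

In the last row, lowering the error probability toward zero *raises* the exponent toward one, although longer chunks are needed before the effect appears. A more precise actuator allows a demonstrator to use more distinguishable plans.

The lower bound uses a demonstrator with many admissible plans. A single noisy view of a plan is not enough to execute it. Some plans are seen repeatedly by chance, and a decoder could try to denoise those. We therefore let the demonstrator spend a vanishing fraction of its probability on unsuccessful *decoy* plans, each individually more likely than an admissible one. A plan seen twice is then very likely a decoy.

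### 4.2 Imitation error and channel coding

Let

$$
s_{\mathsf T}(M)=\max_{a_1,\dots,a_M}\ \max_{\psi:\mathcal Y\to[M]}\ \frac1M\sum_{i=1}^M\mathsf T_{a_i}(\psi=i)
$$

be the best average success probability of a code with $M$ messages. It is nonincreasing in $M$, since the least successful message can be discarded.

**Theorem 4.2 (Imitation error and decoding success).** Let $\mathsf T$ have $K\ge2$ actions. Let $0<\delta\le\frac12$ and $\lambda=\delta^{-1}\log(K/\delta)$.

1. For every $k\ge1$,
$$
\operatorname{Err}(\mathsf T,k)\le s_{\mathsf T}(\lceil\lambda^{-6}k\rceil)+4\delta .
$$
2. For every unanchored $W$ there is a constant $c=c(W)$ with the following property. If $\mathsf T=V\otimes W^\ell$, where $V$ is any kernel and $\ell\ge c\log\lambda$, then for every $k\ge1$,
$$
\operatorname{Err}(\mathsf T,k)\ge s_{\mathsf T}(\lceil\lambda^{c}k\rceil)-9\delta .
$$
3. For anchored $W$, no constant $c$ has this property.

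The proof is in Appendix A.5. The kernel $V$ may describe a chunk in an environment with memory or hidden state. For fixed $\delta$, only $O(\log\log K)$ independent noisy coordinates are needed, and the two code sizes differ by a polylogarithmic factor in $K$.

### 4.3 The second-order term

Let $\Phi$ be the standard normal distribution function. Consider the variance of $\log(W_A(Y)/\rho W(Y))$, where $A\sim\rho$ and $Y\sim W_A$. Let $v_p$ be its minimum over capacity-achieving $\rho$ if $p<\frac12$, and its maximum over those $\rho$ otherwise.

**Corollary 4.3 (Width of the threshold).** If $W$ is unanchored and $\varepsilon\in(0,1)$, then

$$
\log k^*(W^L,\varepsilon)=LC+\sqrt{Lv_{1-\varepsilon}}\;\Phi^{-1}(1-\varepsilon)+o(\sqrt L).
$$

*Proof.* Let $M_L(p)$ be the largest size of a code for $W^L$ with average error at most $p$. For $p\in(0,1)$, the second-order coding theorem [17] states that

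$$
\log M_L(p)=LC+\sqrt{Lv_p}\,\Phi^{-1}(p)+o(\sqrt L).
$$

Fix a small $\delta$, so that $\lambda=O(L)$, and apply Theorem 4.2 with trivial $V$. The error exceeds $\varepsilon$ when $\lceil\lambda^ck\rceil\le M_L(1-\varepsilon-10\delta)$. It is at most $\varepsilon$ when $\lambda^{-6}k>M_L(1-\varepsilon+4\delta)$. Let $L\to\infty$ and then $\delta\to0$, using the continuity of $p\mapsto\sqrt{v_p}\,\Phi^{-1}(p)$. ∎

## 5. Regenerating Futures at Every Step

The futures in Section 4 are generated before the chunk begins. We now allow the future predictor to be called after each real observation.

Consider an environment with $K$ actions, horizon $T$, and transitions $O_{t+1}\sim\mathsf T_{A_t}(\cdot\mid O_{0:t})$. A demonstrator is a policy $\pi(a\mid O_{0:t})$. At step $t$, the decoder sees $O_{0:t}$ and $k$ fresh independent draws from

$$
\sum_a\pi(a\mid O_{0:t})\,\mathsf T_a(\cdot\mid O_{0:t}).
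$$

It may remember everything from earlier steps. Its error is the total variation distance between its distribution of $O_{0:T}$ and the demonstrator's. Let $\operatorname{Err}(K,T,k)$ be the supremum over environments of the minimax error.

**Theorem 5.1 (Stepwise minimax rate).** There are universal constants $c_-,c_+>0$ such that, for all $K\ge3$ and $T,k\ge1$,

$$
c_-\min\Big\{1,\sqrt{KT/k}\Big\}\le\operatorname{Err}(K,T,k)\le c_+\min\Big\{1,\sqrt{KT/k}\Big\}.
$$

The proof is in Appendix A.6. The upper bound estimates the whole next-observation distribution at every step. The lower bound shows that nothing is gained in the worst case from needing only one action.

Under any chunk demonstrator for $W^L$, the next outcome given the earlier outcomes has a distribution that is a mixture of the rows of $W$. Stepwise regeneration therefore reproduces that demonstrator's outcomes with $O(mL^2/\varepsilon^2)$ one-step futures in total, compared with $e^{L\Gamma+o(L)}$ complete ones.

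## 6. Conclusion

The equivalence of world-action imitation and behavior cloning depends on the inverse model having access to the task. Without that access, one future suffices for all tasks and chunk lengths only when the extreme actions have disjoint outcome supports. In every other finite memoryless environment the cost is exponential in the chunk length, with exponent $\Gamma$.

Two design changes avoid this cost. Giving the instruction to the inverse model removes it. Regenerating futures after each real observation makes it polynomial. For unanchored kernels, feedback to the inverse model alone does not reduce the exponent (Appendix B.1).

The results have the following limitations.

**Worst-case tasks.** The hard demonstrators have many modes and long descriptions. Appendix B.3 shows that long descriptions are unavoidable in a lower bound against decoders with unlimited computation. We make no claim about particular robot benchmarks.

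**Sampling access.** The decoder receives independent futures. Internal features or likelihoods of the predictor may carry more information about the task.

**Restricted dynamics.** The formula for $\Gamma$ assumes a finite memoryless kernel. Theorem 4.2 permits other dynamics, but its lower bound requires independent noisy coordinates.

## Appendix A. Proofs

We begin with three lemmas. The first two give the lower bounds of Section 4, and the third gives the upper bounds.

### A.1 One noisy view does not suffice

Fix $\rho$ of full support and $0<\xi<\frac12\min_a\rho(a)$. Call a chunk of length $n$ *typical* if each action $a$ has frequency within $\xi$ of $\rho(a)$. Let $\Lambda_n$ be the set of outcome sequences that some typical chunk can produce and that have fewer than $\xi n$ non-anchor coordinates.

If $\alpha_b=0$ for some $b$, then $\Lambda_n$ is empty. Indeed, a typical chunk uses $b$ more than $\xi n$ times, and $b$ never produces an anchor.

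**Lemma A.1.** Let $X\sim\rho^n$ and $Y\sim W_X^n$. There are $c_1>0$ and $\{0,1\}$-valued functions $f_x$ such that, for all sufficiently large $n$,

$$
\mathbb E f_X(Y)\ge1-e^{-c_1n},
\qquad
\mathbb E[W^n_af_X\mid Y=y]\le e^{-c_1n}.
$$

The second bound holds for every chunk $a$ and every $y\notin\Lambda_n$ of positive probability.

*Proof.* The rows of $W$ are the vertices of a polytope. Hence there are $\kappa>0$ and $[0,1]$-valued functions $g_b$ with $W_bg_b\ge W_{b'}g_b+\kappa$ whenever $b'\ne b$. There is also $c_0>0$ such that, given any possible non-anchor outcome, each action has posterior probability at most $1-c_0$. Put $\zeta=c_0\xi/2$ and

$$
f_x(y)=\mathbf 1\{x\text{ is typical}\}\;
\mathbf 1\Big\{\sum_{t=1}^n\big(g_{x_t}(y_t)-W_{x_t}g_{x_t}\big)\ge-\frac{\kappa\zeta n}2\Big\}.
$$

Under $W_x^n$ the sum has mean zero. Hoeffding's inequality, applied to this sum and to the action frequencies, gives the first bound.

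If $a$ and $x$ differ in at least $\zeta n$ coordinates, the sum has mean at most $-\kappa\zeta n$ under $W_a^n$. Hence $W^n_af_x\le e^{-\kappa^2\zeta^2n/2}$.

Now fix $y\notin\Lambda_n$. If no typical chunk produces $y$, then $f_X\equiv0$ given $Y=y$. Otherwise $y$ has at least $\xi n$ non-anchor coordinates. Given $Y=y$, the $X_t$ are independent, and at each such coordinate $X_t\ne a_t$ with probability at least $c_0$. Thus $X$ and $a$ differ in fewer than $\zeta n$ coordinates with probability at most $e^{-c_0^2\xi n/2}$. Adding the two estimates gives the second bound. ∎

### A.2 The decoy construction

**Lemma A.2.** Let $\mathsf T,K,\delta,\lambda$ be as in Theorem 4.2. Let $(X,f)$ be a random pair with finitely many values, consisting of an action and a function $f:\mathcal Y\to\{0,1\}$. Given the pair, draw $Y\sim\mathsf T_X$. Suppose that an integer $M$ and a set $\Lambda\subseteq\mathcal Y$ satisfy:

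- (a) $\mathbb E\,\mathsf T_af\le\delta/M$ for every $a$;
- (b) $\mathbb E[\mathsf T_af\mid Y=y]\le1/\lambda$ for every $a$ and every $y\notin\Lambda$ of positive probability;
- (c) $\Pr(Y\in\Lambda)\le\delta/M$.

If $1\le k\le\delta^2M/(3\lambda)$, there is a distribution over finitely many tasks on which the demonstrator has average value at least $\mathbb Ef(Y)-\delta$ and every $k$-future decoder has average value at most $6\delta$.

*Proof.* **The tasks.** Put $B=3\lambda/\delta$ and $q=\delta/B$. Draw $M$ independent copies $(X_i,f_i)$, called plans. Independently declare each plan a decoy with probability $q$, and ordinary otherwise. Give decoys weight $w_i=B$ and ordinary plans weight $w_i=1$. The demonstrator plays $X_i$ with probability proportional to $w_i$. The utility is

$$
U=\max_{i\text{ ordinary}}f_i ,
$$

with an empty maximum equal to zero.

The total weight is at least $M$, so the demonstrator selects a decoy with average probability at most $qB=\delta$. The weights are independent of the plans. Its average value is therefore at least $(1-\delta)\mathbb Ef(Y)$.

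**More informative data.** Given the task, draw independent counts $N_i\sim\operatorname{Poisson}(w_i/B)$. Reveal each $N_i$, together with $N_i$ independent outcomes from $\mathsf T_{X_i}$ labeled by $i$.

Given the task and $N=\sum_iN_i$, these outcomes, unlabeled and in random order, are $N$ independent futures. The count $N$ is Poisson with mean at least $M/B$, so

$$
\Pr(N<k)\le k\,\mathbb E\frac1{N+1}\le\frac{kB}M\le\delta .
$$

Any $k$-future decoder can thus be simulated from the revealed data with a loss of at most $\delta$. It remains to bound the value of every rule based on these data by $5\delta$.

**The contribution of one plan.** Define

$$
S_i(a)=\mathbb E\big[\mathbf 1\{i\text{ is ordinary}\}\,\mathsf T_af_i\ \big|\ \text{data}\big].
$$

The posterior value of action $a$ is at most $\sum_iS_i(a)$. The plans, flags, and data for different indices are independent. Hence $S_i(a)$ depends only on the data labeled $i$, and these variables are independent across $i$. By (a), each has mean at most $\delta/M$.

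By (c), except with probability $\delta$, no index with $N_i=1$ has its outcome in $\Lambda$. Outside this exceptional event, $S_i(a)\le1/\lambda$ for all $i$ and $a$:

- If $N_i=0$, then (a) gives $S_i(a)\le\delta/M\le1/\lambda$.
- If $N_i=1$, the bound follows from (b).
- If $N_i=j\ge2$, the posterior probability that $i$ is ordinary depends only on $j$ and is at most
$$
\frac{e^{-1/B}B^{-j}}{q\,e^{-1}}\le\frac e{qB^2}=\frac e{3\lambda}<\frac1\lambda .
$$

**All actions at once.** Let $S_i'(a)=\min\{S_i(a),1/\lambda\}$. Since $e^u\le1+2u$ on $[0,1]$,

$$
\mathbb E\exp\Big(\lambda\sum_iS_i'(a)\Big)\le e^{2\lambda\delta},
\qquad\text{so}\qquad
\Pr\Big(\sum_iS_i'(a)>3\delta\Big)\le e^{-\lambda\delta}=\frac\delta K .
$$

Take a union bound over $a$. Except with total probability $2\delta$, every action has posterior value at most $3\delta$. Every rule therefore has average value at most $5\delta$. ∎

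### A.3 Decoding by a posterior mean

For each $\pi$, the loss in Definition 3.2 is continuous and convex in $D$, and the decoders form a compact convex set. By the minimax theorem, $\operatorname{Err}(\mathsf T,k)$ is the supremum, over finitely supported priors on $\pi$, of the smallest average loss. In the upper bounds we may therefore fix such a prior and let the decoder depend on it.

**Lemma A.3.** Fix a prior, sets $\mathcal S\subseteq\mathcal A$ and $\mathcal B\subseteq\mathcal Y$, a distribution $Q$ on $\mathcal Y$, a number $\gamma>0$, and an integer $n\ge1$. Let $\pi^+$ be the unnormalized restriction of $\pi$ to $\mathcal S$, and put

$$
\beta=\max_{a\in\mathcal S}\sum_y\big(\mathsf T_a(y)-\gamma Q(y)\big)_+,
\qquad
\omega=\mathbb E\big\|\pi^+\mathsf T-\mathbf 1_{\mathcal B}\,\pi\mathsf T\big\|_1 ,
$$

with $\beta=0$ if $\mathcal S$ is empty. For some $0\le j<k$, the posterior mean $\sigma=\mathbb E[\pi^+\mid Y_{1:j}]$ satisfies

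$$
\frac12\,\mathbb E\|\pi^+\mathsf T-\sigma\mathsf T\|_1
\le\beta+2\sqrt{\frac\gamma n}+\sqrt{\frac{n\log K}{2k}}+\omega .
\tag{1}
$$

*Proof.* The first step is the truncated covering argument of [9, 10]. Put $\widetilde{\mathsf T}_a=\min\{\mathsf T_a,\gamma Q\}$ for $a\in\mathcal S$, and $\widetilde{\mathsf T}_a=0$ otherwise. For independent $A_1,\dots,A_n\sim\pi$, a variance bound and Cauchy–Schwarz give

$$
\mathbb E\Big\|\pi\widetilde{\mathsf T}-\frac1n\sum_i\widetilde{\mathsf T}_{A_i}\Big\|_1
\le\sum_y\sqrt{\frac{\gamma Q(y)\,\pi\widetilde{\mathsf T}(y)}n}
\le\sqrt{\frac\gamma n}.
$$

Choose a tuple $Z=Z(\pi)\in\mathcal A^n$ that meets this bound. If $Z(\pi)=Z(\pi')$, then

$$
\sum_y(\pi^+\mathsf T-\pi'^+\mathsf T)_+(y)
\le\sum_y(\pi^+\mathsf T-\pi'\widetilde{\mathsf T})_+(y)
\le\beta+2\sqrt{\gamma/n}.
$$

By convexity, the same bound holds with $\pi'^+$ replaced by $\sigma'=\mathbb E[\pi^+\mid Z,Y_{1:j}]$, for any $j$. The total mass of $\pi^+\mathsf T-\sigma'\mathsf T$ has mean zero. Therefore

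$$
\tfrac12\mathbb E\|\pi^+\mathsf T-\sigma'\mathsf T\|_1\le\beta+2\sqrt{\gamma/n}.
\tag{2}
$$

The entropy of $Z$ is at most $n\log K$. By the chain rule, some $j<k$ has conditional mutual information $I(Z;Y_{j+1}\mid Y_{1:j})\le n\log K/k$. Pinsker's and Jensen's inequalities give

$$
\tfrac12\mathbb E\big\|\mathbb E[\pi\mathsf T\mid Z,Y_{1:j}]-\mathbb E[\pi\mathsf T\mid Y_{1:j}]\big\|_1\le\sqrt{\frac{n\log K}{2k}} .
$$

Restrict both measures to $\mathcal B$, and then replace $\mathbf 1_{\mathcal B}\pi\mathsf T$ by $\pi^+\mathsf T$ in each. This increases the bound by at most $\omega$, and the left side becomes $\frac12\mathbb E\|\sigma'\mathsf T-\sigma\mathsf T\|_1$. Adding (2) proves (1). ∎

### A.4 Proof of Theorem 4.1

**Lower bound.** Choose $\rho$ of full support and $R'$ with $R<R'<\min\{I(\rho),E(\rho)\}$. Put $M=\lceil e^{LR'}\rceil$ and $\delta=1/L$. Since $K=m^L$, we have $\lambda=O(L^2)$.

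Take $\xi$ small enough that Lemma A.1 applies and $I(\rho)-\xi>R'$. Let $X\sim\rho^L$ and

$$
f(y)=f_X(y)\,\mathbf 1\big\{W_X^L(y)>e^{L(I(\rho)-\xi)}(\rho W)^L(y)\big\}.
$$

Lemma A.1 and the law of large numbers give $\mathbb Ef(Y)\to1$. We check the conditions of Lemma A.2 with $\Lambda=\Lambda_L$, for large $L$.

For each fixed $y$, Markov's inequality over $X$ gives $\mathbb Ef(y)\le e^{-L(I(\rho)-\xi)}$. This proves (a). Since $f\le f_X$, Lemma A.1 proves (b). If $W$ is unanchored, $\Lambda_L$ is empty and (c) holds.

If $W$ is anchored, label each outcome by the action it anchors, or by $*$ if it is not an anchor. The labels of $Y$ are i.i.d. from a distribution $r$ with $r(a)=\rho(a)\alpha_a$. For $y\in\Lambda_L$, the empirical label distribution belongs to

$$
\mathcal N_\xi=\{\nu:\ \nu(a)\ge\rho(a)-2\xi\text{ for every action }a\}.
$$

The method of types gives

$$
\Pr(Y\in\Lambda_L)\le(L+1)^{m+1}\exp\Big(-L\min_{\nu\in\mathcal N_\xi}D_{\mathrm{KL}}(\nu\Vert r)\Big).
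$$

As $\xi\downarrow0$, the compact sets $\mathcal N_\xi$ decrease to the single point $\rho$, with no mass on $*$. By lower semicontinuity, the minimum tends to $D_{\mathrm{KL}}(\rho\Vert r)=E(\rho)>R'$. Hence (c) holds if $\xi$ is small enough.

Finally, $e^{LR}\le\delta^2M/(3\lambda)$ for large $L$. Lemma A.2 proves part 1.

**Upper bound for unanchored kernels.** Fix a prior and numbers $\Gamma<R_1<R_2<R$. Put

$$
k'=\lfloor e^{LR}/2\rfloor,\qquad \gamma=e^{LR_1},\qquad n=\lceil L\gamma\rceil .
$$

Let $\nu_x$ be the empirical action distribution of a chunk $x$. Let $Q$ be the average of $(\nu W)^L$ over the at most $(L+1)^m$ possible empirical distributions.

Under $W_x^L$, the variable $\log(W_x^L(Y)/(\nu_xW)^L(Y))$ has mean $LI(\nu_x)$. It is a sum of $L$ independent terms of size $O(\log L)$, because $\nu_x(x_t)\ge1/L$. Also $Q\ge(L+1)^{-m}(\nu_xW)^L$. Chebyshev's inequality therefore gives $\beta=o(1)$ whenever $I(\nu_x)\le\Gamma$ for all $x\in\mathcal S$. For every such $\mathcal S$, Lemma A.3 with $k'$ futures yields

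$$
\mathbb E\|\pi^+W^L-\sigma W^L\|_1\le2\omega+o(1),
\tag{3}
$$

uniformly in the prior.

If $W$ is unanchored, then $\Gamma=C$. Let $\mathcal S$ and $\mathcal B$ contain all chunks and all outcome sequences, so that $\omega=0$. The decoder draws its action from $\sigma$. By convexity and (3), its average error tends to zero.

**Upper bound for anchored kernels.** Keep the same parameters. By continuity, $\min\{I(\nu),E(\nu)\}\le\Gamma$ for every $\nu$.

Put $\phi(y)=\alpha_a^{-1}\log(1/\alpha_a)$ if $y$ is an anchor of $a$, and $\phi(y)=0$ otherwise. Under $W_x^L$, the statistic $\widehat E(Y)=L^{-1}\sum_t\phi(Y_t)$ has mean $E(\nu_x)$ and variance $O(1/L)$. For $\tau$ uniform on $[R_1,R_2]$, the probability that $\tau$ separates these two numbers is thus $O(L^{-1/2})$. Fix a $\tau$ for which this holds on average over the prior and $x\sim\pi$. Set

$$
\mathcal S=\{x:E(\nu_x)>\tau\},\qquad\mathcal B=\{y:\widehat E(y)>\tau\}.
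$$

Then $\omega=O(L^{-1/2})$ and $I(\nu_x)\le\Gamma$ on $\mathcal S$. Hence (3) applies to the first $k'$ futures.

Use the next $k'$ futures to sample from $\pi^-=\pi-\pi^+$. A chunk $x$ produces only anchors with probability $e^{-LE(\nu_x)}$, and such a future identifies $x$. Whenever a future identifies some $x\notin\mathcal S$ in this way, accept $x$ with probability $e^{L(E(\nu_x)-R_2)}\le1$. Each future then yields an accepted $x$ with probability exactly $e^{-LR_2}\pi^-(x)$.

Return the first accepted chunk, or a fixed chunk if none is accepted. Let $r$ be the distribution of the result given $\pi$, and let $u=\|\pi^-\|_1$. Then

$$
\|ur-\pi^-\|_1\le2u\exp(-k'ue^{-LR_2})\le\frac{2e^{LR_2}}{k'}=o(1).
$$

The decoder draws from the normalization of $\sigma$ with probability $\|\sigma\|_1$, and uses the second procedure otherwise. Its action distribution is $\mathbb E[\sigma+(1-\|\sigma\|_1)r\mid\pi]$. Since $\big|1-\|\sigma\|_1-u\big|\le\|\pi^+W^L-\sigma W^L\|_1$, its average outcome error in $\ell_1$ is at most

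$$
2\,\mathbb E\|\pi^+W^L-\sigma W^L\|_1+\mathbb E\|ur-\pi^-\|_1=o(1).
$$

This is uniform in the prior, which proves part 2. ∎

### A.5 Proof of Theorem 4.2

Note that $\lambda\ge1/\delta\ge2$.

**Part 1.** Put $M=\lceil\lambda^{-6}k\rceil$. The claim is trivial if $M=1$. Otherwise $M\le2\lambda^{-6}k\le\lambda^{-5}k$. Take $\gamma=M/\delta$ and $n=\lceil M/\delta^3\rceil$.

Shannon's random coding bound [18] states that, for every input distribution $P$, with $A\sim P$ and $Y\sim\mathsf T_A$,

$$
s_{\mathsf T}(M)\ge\Pr\big(\mathsf T_A(Y)>\gamma\,P\mathsf T(Y)\big)-M/\gamma .
$$

The function $\sum_aP(a)\sum_y(\mathsf T_a(y)-\gamma Q(y))_+$ is linear in $P$ and convex in $Q$. At $Q=P\mathsf T$ it is at most the displayed probability, and hence at most $s_{\mathsf T}(M)+\delta$. By the minimax theorem, a single $Q$ achieves this bound for all $P$.

Apply Lemma A.3 with this $Q$, $\mathcal S=\mathcal A$, and $\mathcal B=\mathcal Y$. Then $\beta\le s_{\mathsf T}(M)+\delta$, $\omega=0$, and $\sqrt{\gamma/n}\le\delta$. Moreover,

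$$
\frac{n\log K}{2k}\le\frac{\log K}{\delta^3\lambda^5}\le\delta^2 .
$$

Drawing the action from $\sigma$ gives average error at most $s_{\mathsf T}(M)+4\delta$.

**Part 2.** Use Lemma A.1 with uniform $\rho$ and $\xi=1/(4m)$. Choose $c_2=c_2(W)$ so large that the lemma applies at length $\ell_0=\lceil c_2\log\lambda\rceil$ with $e^{-c_1\ell_0}\le1/\lambda$. For $c\ge c_2$, we may absorb the extra coordinates into $V$ and assume that $\ell=\ell_0$. Put

$$
M_2=\lceil\lambda^ck\rceil,\qquad M_1=\lfloor\delta M_2/m^\ell\rfloor,\qquad M=\lfloor\delta M_1\rfloor .
$$

Since $m^\ell$ is bounded by a fixed power of $\lambda$, a large enough $c(W)$ ensures $k\le\delta^2M/(3\lambda)$.

Take an optimal $M_2$-message code for $\mathsf T$, and group its messages by their last $\ell$ actions. Groups of size less than $M_1$ contain at most $\delta M_2$ messages in total. Within any other group, the last $\ell$ outcomes are independent noise, so the average success is at most $s_V(M_1)$. Thus

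$$
s_V(M_1)\ge s_{\mathsf T}(M_2)-\delta .
$$

Let $(a_1,\dots,a_{M_1};\psi)$ be an optimal code for $V$. Draw $J$ uniformly from $[M_1]$ and, independently, $X'\sim\rho^\ell$. Set

$$
X=(a_J,X'),\qquad f(y,y')=\mathbf 1\{\psi(y)=J\}\,f_{X'}(y').
$$

Condition (a) of Lemma A.2 holds because $\mathbb Ef\le1/M_1\le\delta/M$ pointwise. The posterior of $X'$ depends only on the last $\ell$ outcomes, so Lemma A.1 gives (b) with $\Lambda=\varnothing$. Condition (c) is then trivial. Finally, $\mathbb Ef(Y)\ge s_V(M_1)-\delta$.

By Lemma A.2, the demonstrator's average value exceeds that of every decoder by at least $s_{\mathsf T}(M_2)-9\delta$. A difference in value is at most the total variation distance, which proves the claim.

**Part 3.** Let $W$ be anchored, put $\alpha=\min_a\alpha_a$, and let $V$ be the identity kernel on $N$ symbols. A future whose last $\ell$ coordinates are anchors identifies its action. If that action has suffix $x$, accept it with probability $\alpha^\ell/\prod_t\alpha_{x_t}$. The first accepted action has distribution $\pi$, so $\operatorname{Err}(\mathsf T,k)\le(1-\alpha^\ell)^k$.

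Given $c>0$, take $\delta=1/20$, $\ell=\lceil2c\log\log N\rceil$, and $k=\lceil\sqrt N\rceil$. For large $N$ we have $\ell\ge c\log\lambda$ and $s_{\mathsf T}(\lceil\lambda^ck\rceil)=1$, while the error tends to zero. ∎

### A.6 Proof of Theorem 5.1

**Upper bound.** Write $h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. Compton et al. [19, Theorem 2] prove that, within the convex hull of any $K$ distributions, each Hellinger ball can be covered by $64^{K-1}$ balls of half its radius. The Le Cam–Birgé theorem [20] converts a local covering bound $e^d$, with $d\ge1$, into an estimator in the class with expected squared Hellinger error $O(d/k)$. Hence there is an estimator $\hat p$ in the convex hull with $\mathbb Eh^2(p,\hat p)\le C_0K/k$ for every $p$ in the hull, where $C_0$ is universal.

At each step, compute $\hat p$ from the fresh futures and play an action mixture that realizes it. The deployed next-observation distribution is $\mathbb E\hat p$, and $h^2(p,\mathbb E\hat p)\le C_0K/k$ by convexity.

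We may assume $C_0K\le k$. By induction over time, the Hellinger affinity of the two distributions of $O_{0:T}$ is at least $(1-C_0K/k)^T\ge1-C_0KT/k$. The inequality $\operatorname{TV}\le\sqrt2\,h$ gives the upper bound.

**Lower bound for one step.** Put

$$
N=\lfloor(K-1)/2\rfloor,\qquad w=\frac1{10N},\qquad\theta=\min\{1,\sqrt{N/k}\}.
$$

Both actions and outcomes are named $*$, $(i,0)$, and $(i,1)$, for $i\in[N]$. A leftover action duplicates $*$. Actions $*$ and $(i,1)$ produce the outcome of the same name. Action $(i,0)$ produces $(i,0)$ or $(i,1)$ with equal probability.

For $z\in\{0,1,2\}^N$, let the demonstrator assign probability $2w$ to $(i,0)$, probability $w((1+\theta)^{z_i}-1)$ to $(i,1)$, and the remainder to $*$. Its outcome distribution satisfies

$$
p_z(i,0)=w,\qquad p_z(i,1)=w(1+\theta)^{z_i},\qquad p_z(*)\ge\tfrac12 .
$$

Fix $i$ and the other coordinates of $z$, and write $p_0,p_1,p_2$ for the three resulting distributions. Away from $*$ we have $p_1^2=p_0p_2$. At $*$, expanding gives $0\le p_1^2-p_0p_2\le w\theta^2$. Thus $p_1^2\le(1+4w\theta^2)p_0p_2$ at every outcome.

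Let $u_j$ be the probability that a given decoder plays $(i,1)$ under $p_j$. Since $(1+4w\theta^2)^k\le e^{2/5}<\frac32$, Cauchy–Schwarz over $\mathcal Y^k$ gives

$$
u_1\le\sqrt{\tfrac32u_0u_2}\le\tfrac94u_0+\tfrac16u_2 .
$$

The demonstrator's probabilities for this action are $t_0=0$, $t_1=w\theta$, and $t_2\le3w\theta$. Therefore

$$
\tfrac94\sum_{j=0}^2|u_j-t_j|\ge t_1-\tfrac16t_2\ge\tfrac12w\theta .
$$

For any action distribution, the probability of action $(i,1)$ equals the probability of outcome $(i,1)$ minus that of outcome $(i,0)$. Summing over $i$ shows that, for uniform $z$, every decoder has average total variation error at least

$$
\frac12\cdot N\cdot\frac13\cdot\frac{2w\theta}9=\frac\theta{270}.
$$

By the bilinear minimax theorem, there are functions $f_z:\mathcal Y\to[0,1]$, independent of the decoder, such that every decoder's real outcome $O$ satisfies

$$
\mathbb E\big[f_z(O)-p_zf_z\big]\ge\theta/270 .
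\tag{4}
$$

**Lower bound for $T$ steps.** Use this kernel at every step, and let a task consist of independent uniform indices $z^0,\dots,z^{T-1}$. Given the task and the real outcomes, draw independent bits $b_t$ with means

$$
\tfrac12+\tfrac12\big(f_{z^t}(O_{t+1})-p_{z^t}f_{z^t}\big).
$$

Under the demonstrator, these bits are independent and fair.

Under a decoder, condition on everything before step $t$, including the earlier indices and bits. The index $z^t$ is still uniform, and the decoder acts as a one-step decoder. By (4), $b_t$ has conditional mean at least $\frac12+\Delta$, where $\Delta=\theta/540$. Hence $\sum_tb_t$ stochastically dominates $\operatorname{Bin}(T,\frac12+\Delta)$.

The distributions $\operatorname{Bin}(T,\frac12)$ and $\operatorname{Bin}(T,\frac12+\Delta)$ differ on an upper tail event by at least a universal multiple of $\min\{1,\Delta\sqrt T\}$. Given the task, the bits are a randomized function of the outcomes. Some task therefore has error at least this large. Since $N\ge K/4$, the lower bound follows. ∎

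## Appendix B. Additional Technical Remarks

### B.1 Feedback within a chunk

For unanchored $W$, part 1 of Theorem 4.1 also holds for decoders that choose each action after seeing the earlier real outcomes, provided that no new futures are generated.

Take $R<R'<C$, $\ell=\lceil\sqrt L\rceil$, and $\delta=1/L$. Fix a code for $W^{L-\ell}$ with $M=\lceil e^{LR'}\rceil$ messages, decoding map $\psi$, and vanishing error. In the construction of Lemma A.2, let plan $i$ be codeword $i$ followed by an independent uniform suffix $X_i'$. Give it the test $\mathbf 1\{\psi(y)=i\}f_{X_i'}(y')$. The demonstrator's average value tends to one.

Given the revealed data, the decoder's actions and real outcomes are independent of the task. The first $L-\ell$ outcomes determine the only index $i$ whose test can be passed. If $N_i\ge2$, that plan is ordinary with probability at most $1/\lambda$. If $N_i\le1$, its test is passed with probability $e^{-\Omega(\ell)}$. The latter follows from the proof of Lemma A.1, with Azuma's inequality applied to $\sum_t(g_{x_t}(y_t)-W_{a_t}g_{x_t})$ for the adaptively chosen actions $a_t$. The decoder's value therefore tends to zero.

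### B.2 Positivity

Mixing a demonstrator with the uniform distribution at weight $\eta$ changes the distribution of $k$ futures by at most $k\eta$ in total variation. Since $\eta$ can be arbitrarily small, all our lower bounds persist for demonstrators that give every action positive probability. They do not rely on either source of non-identification in [1, Theorem 5.4].

### B.3 The length of an instruction

For a known finite family $\mathcal G$ of tasks, take $Z$ to be the task itself in the last step of Lemma A.3. This gives minimax error at most $\sqrt{\log|\mathcal G|/(2k)}$. Thus $O(b)$ futures suffice for constant error when instructions have $b$ bits.

A task in Appendix A.4 is described by $b=O(ML)$ bits, and Lemma A.2 defeats decoders with $M/\operatorname{poly}(L)$ futures. On these families, the number of futures needed equals the number of bits in the instruction, up to a factor polynomial in $L$.
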